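\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Sharp rates and mesh-independent basins of attraction\\ for parallel variational integration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boundary value problems for variational integrators can be solved in parallel by block Jacobi and Jacobi--Newton iterations. In this paper we determine how these iterations behave as the step $h$ tends to zero, for Lagrangians of any order $\gamma$ satisfying the strict Legendre condition and smooth discretizations of order $2\gamma-1$. At a nondegenerate extremal the convergence factor is $1-\omega c_\gamma\lambda_1h^{2\gamma}+\mathcal O(h^{2\gamma+1})$, where $\omega$ is the damping parameter, $c_\gamma$ is explicit and $\lambda_1$ is the lowest eigenvalue of the second variation. If $\lambda_1>0$, this rate holds on a $C^{2\gamma-1}$ ball of initial guesses whose radius does not depend on $h$. More generally, it holds for every initial guess that a certain parabolic flow carries to the extremal, because the iterates converge to that flow. For the Jacobi--Newton method the last two results require damping, and we show by an example that this cannot be avoided.
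\end{abstract}

\tableofcontents

\section{Introduction}

In this paper we study the relaxation method of Ferraro, Mart\'in de Diego and Sato Mart\'in de Almagro \cite{FMS} for discrete variational boundary value problems \cite{MW}. Given a discrete Lagrangian $L_d$ and a path $\{x_k\}_{k=0}^N$, the method replaces all the interior points at once by the solutions $\bar x_k$ of
\[
D_2L_d(x_{k-1},\bar x_k)+D_1L_d(\bar x_k,x_{k+1})=0,
\]
and then repeats. This is the block Jacobi method. The Jacobi--Newton method takes a single Newton step for each of these equations.

The main convergence result of \cite{FMS} is its Theorem 14.\footnote{All references are to the arXiv version. We have not compared it with the journal text.} It concerns a Lagrangian of order $\gamma$ whose Hessian $\W$ in the highest derivatives is positive-definite, and a discretization consistent to order $2\gamma-1$. It asserts that both methods converge locally when $h$ is small. This leaves three questions. The first is which solutions attract the iteration: the assertion needs a further hypothesis, since it fails for the harmonic oscillator on an interval longer than $\pi$ (Section~\ref{sec:oscillator}). The second is the speed of convergence. The third is which initial guesses may be used. A neighborhood obtained separately for each $h$ could shrink to a point as the mesh is refined.

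We answer these questions with two main results. Theorem~\ref{thm:local} shows that stability at a nondegenerate extremal is decided by the sign of the lowest eigenvalue $\lambda_1$ of the second variation. When $\lambda_1>0$, the error after $j$ steps with damping parameter $\omega$ is at most $C\rho_h^j$, where
\begin{equation}\label{eq:rho}
\rho_h=1-\omega c_\gamma\lambda_1h^{2\gamma}+\mathcal O(h^{2\gamma+1}),\qquad
c_\gamma=\frac{((\gamma-1)!)^2}{2\,(2\gamma-2)!\,(2\gamma-1)!}.
\end{equation}
The factor $\rho_h$ is optimal. The estimate holds on a $C^{2\gamma-1}$ ball of initial curves, and neither $C$ nor the radius depends on $h$.

The second result, Theorem~\ref{thm:global}, removes the requirement that the initial guess be close to the solution. Write the Euler--Lagrange equations as $(-1)^\gamma q^{(2\gamma)}=\Gamma(t,q,\dots,q^{(2\gamma-1)})$. We prove that the $j$-th iterate approximates, at time $s=\omega c_\gamma h^{2\gamma}j$, the solution of
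\begin{equation}\label{eq:flow}
\partial_su+(-1)^\gamma\partial_t^{2\gamma}u=\Gamma(t,u,\partial_tu,\dots,\partial_t^{2\gamma-1}u).
\end{equation}
Every curve that this flow carries to an extremal with $\lambda_1>0$ is then a valid initial guess on all sufficiently fine meshes. Both theorems cover the Jacobi method, with or without damping, and the damped Jacobi--Newton method. Section~\ref{sec:undamped} shows that they fail for the undamped Jacobi--Newton method.

Both proofs rest on Proposition~\ref{prop:normal}. It says that, however nonlinear the Lagrangian is, a Jacobi step is a universal constant-coefficient step plus $h^{2\gamma}$ times a smooth function of differences of order less than $2\gamma$.

Several ingredients have precedents. The authors of \cite{FMS} have themselves connected convergence with the discrete Jacobi equation \cite{Sato}, and we do not claim the observation that conjugate points matter. For linear elliptic problems, the comparison of relaxation with an evolution equation goes back to Garabedian \cite{Garabedian}, and asymptotic formulas like \eqref{eq:rho} to Parter \cite{Parter}; see also \cite{PS}. Mesh independence for Newton's method applied to the whole system is classical \cite{ABPR}. For geodesics, the iteration is a parallel form of Noakes' leapfrog algorithm \cite{Noakes,SV}. Gaster, Loustau and Monsaingeon \cite{GLM} prove convergence under mesh refinement of a discrete heat flow towards harmonic maps, assuming convexity of the energy. To our knowledge, the nonlinear mesh-independent statements below are new. They hold for every $\gamma$ and require no convexity of the action.

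\section{Continuous and discrete variational equations}

We work in a chart of the configuration manifold, identified with an open subset of $\R^n$, and write $q^{[i]}=(q,\dot q,\dots,q^{(i)})$. Smooth means $C^\infty$.

\subsection{The continuous problem}

Let $\Omega\subset\R\times\R^{2\gamma n}$ be an open set of points $(t,z)$, with $z=(z^{(0)},\dots,z^{(2\gamma-1)})$. Let $L(t,q^{[\gamma]})$ be a Lagrangian that is smooth on the projection of $\Omega$, with $\W=\partial^2L/\partial q^{(\gamma)}\partial q^{(\gamma)}$ positive-definite there. The identity
\begin{equation}\label{eq:EL}
\sum_{\alpha=0}^\gamma(-1)^\alpha\frac{d^\alpha}{dt^\alpha}\frac{\partial L}{\partial q^{(\alpha)}}
=\W\,\Big((-1)^\gamma q^{(2\gamma)}-\Gamma(t,q^{[2\gamma-1]})\Big)
\end{equation}
defines a smooth map $\Gamma\colon\Omega\to\R^n$. An extremal is a curve on which \eqref{eq:EL} vanishes.

We prescribe $q^{[\gamma-1]}(0)$ and $q^{[\gamma-1]}(T)$. Subtracting a polynomial of degree at most $2\gamma-1$ from $q$ affects none of the hypotheses or algorithms below, so we take these data to be zero. Let
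\[
X=\{u\in C^{2\gamma-1}([0,T];\R^n): u^{[\gamma-1]}(0)=u^{[\gamma-1]}(T)=0\},
\]
with the $C^{2\gamma-1}$ norm. We call $u\in X$ \textbf{admissible} if $(t,u^{[2\gamma-1]}(t))\in\Omega$ for all $t$.

\begin{definition}
Let $q_*$ be an admissible extremal and let $\mathcal Q$ be the second variation of $\int_0^TL\,dt$ at $q_*$. Set
\[
\mathcal M(v)=\int_0^T\W(t,q_*^{[\gamma]})v\cdot v\,dt,\qquad
\lambda_1=\min_{0\ne v\in H_0^\gamma}\frac{\mathcal Q(v)}{\mathcal M(v)}.
\]
We say that $q_*$ is \textbf{nondegenerate} if the linearized equation
\begin{equation}\label{eq:jacobi}
(-1)^\gamma v^{(2\gamma)}=\partial_z\Gamma(t,q_*^{[2\gamma-1]})\,v^{[2\gamma-1]}
\end{equation}
has no nonzero solution in $X$.
\end{definition}

The condition $\lambda_1>0$ implies nondegeneracy. It is the classical condition that $(0,T]$ contain no point conjugate to $0$.

\subsection{Discrete Lagrangians}

A discrete Lagrangian is a function $L_d(t,h,q_0^{[\gamma-1]},q_1^{[\gamma-1]})$ attached to the interval $[t,t+h]$. Let $P_z(r)=\sum_{i<2\gamma}z^{(i)}r^i/i!$. By Hermite interpolation, for $h>0$ every pair of endpoint data has the form $(P_z^{[\gamma-1]}(0),P_z^{[\gamma-1]}(h))$ for exactly one $z$. We write $\hat L_d(t,h,z)$ for $L_d$ in these coordinates. They remove the singularity at $h=0$, in the spirit of \cite{PC}.

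\begin{definition}\label{def:consistent}
We say that $L_d$ is \textbf{smooth} if $\hat L_d$ extends smoothly to a neighborhood of $\{(t,0,z):(t,z)\in\Omega\}$. It is \textbf{consistent to order $2\gamma-1$} if
\[
L_d\big(t,h,q^{[\gamma-1]}(t),q^{[\gamma-1]}(t+h)\big)=\int_t^{t+h}L(r,q^{[\gamma]}(r))\,dr+\mathcal O(h^{2\gamma})
\]
for every extremal $q$ with $(t,q^{[2\gamma-1]}(t))\in\Omega$.
\end{definition}

We assume both properties throughout. They hold, for instance, when the action of the Hermite interpolant is evaluated with a quadrature rule that is exact in degree $2\gamma-2$. Some regularity uniform in $h$ is indispensable, because a small and rapidly oscillating term can change the Hessian of $L_d$ without changing its order. An assumption of this kind is implicit in the proof of \cite[Proposition 13]{FMS}.

\begin{lemma}\label{lem:g}
There is a smooth function $g$ such that
\[
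\hat L_d(t,h,z)=\int_0^hL(t+r,P_z^{[\gamma]}(r))\,dr+h^{2\gamma}g(t,h,z).
\]
\end{lemma}

\begin{proof}
Let $g_0$ be $\hat L_d$ minus the integral. Let $q$ be the extremal with jet $z$ at $t$, and let $P_{z(h)}(\cdot-t)$ be its Hermite interpolant on $[t,t+h]$. The $i$-th derivative of the interpolation error is $\mathcal O(h^{2\gamma-i})$, so $z(h)\to z$. Since $q$ is critical, the actions of the two curves differ by $\mathcal O(h^{2\gamma+1})$. Hence $g_0(t,h,z(h))=\mathcal O(h^{2\gamma})$. If $g_0=h^ig_i$ with $g_i$ smooth and $i<2\gamma$, it follows that $g_i(t,0,z)=0$ on $\Omega$, so $g_i=hg_{i+1}$ with $g_{i+1}$ smooth. Take $g=g_{2\gamma}$.
\end{proof}

\section{The parallel iterations and their semilinear form}

\begin{notation}
Let $h=T/N\le1$ with $N\ge3$, and set $t_k=kh$ and $\tau=h^{2\gamma}$. We store the data at $t_k$ in the scaled form $x_k=(h^\alpha q_k^{(\alpha)})_{\alpha<\gamma}\in\R^{\gamma n}$, and write $L_{d,k}(x_k,x_{k+1})$ for the discrete Lagrangian of $[t_k,t_{k+1}]$. The scaling does not affect the iterations. The space of paths $x=(x_0,\dots,x_N)$ with $x_0=x_N=0$ is $V_h$, with norm $\|x\|=\max_k|x_k|$. Formulas defining elements of $V_h$ refer to $0<k<N$.

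A curve $u$ is sampled by $(I_hu)_k=(h^\alpha u^{(\alpha)}(t_k))_{\alpha<\gamma}$. The piecewise polynomial of degree at most $2\gamma-1$ with samples $x$ is $\tilde x$. Finally, $\osc_hF=\sup_{|t-t'|\le h}|F(t)-F(t')|$. The positive constants $C$ and $c$ never depend on $h$ or on the iteration index.
\end{notation}

\subsection{The Jacobi and Jacobi--Newton methods}

For $0<k<N$ consider the equation
\begin{equation}\label{eq:pDEL}
D_2L_{d,k-1}(x_{k-1},\bar x_k)+D_1L_{d,k}(\bar x_k,x_{k+1})=0 .
\end{equation}
The discrete Euler--Lagrange (DEL) equations say that $\bar x_k=x_k$ solves it for every $k$.

Let $P_k$ be the polynomial of degree at most $2\gamma-1$ with data $x_{k\pm1}$ at $t_{k\pm1}$, and define the linear maps
\[
z_k(x)=P_k^{[2\gamma-1]}(t_k),\qquad (J_0x)_k=(I_hP_k)_k,\qquad A=\tau^{-1}(I-J_0).
\]
In the Jacobi method, $\bar x_k$ is the root of \eqref{eq:pDEL} nearest to $(J_0x)_k$. In the Jacobi--Newton method, $\bar x_k$ is the result of one Newton step for \eqref{eq:pDEL} starting from $x_k$. In both cases the next iterate is
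\[
x^{j+1}=(1-\omega)x^j+\omega\,\overline{x^j},
\]
where $\omega\in(0,1]$ is fixed. The undamped methods have $\omega=1$. Damping is suggested in \cite{FMS} on experimental grounds.

We measure paths by
\[
\|z(x)\|=\max_{0<k<N}|z_k(x)|,\qquad \|x\|_*=\inf\{\|u\|_X:u\in X,\ I_hu=x\}.
\]
The first quantity controls all the unscaled data $q_k^{[\gamma-1]}$. Subtracting from $u\in X$ its Taylor polynomial of degree $2\gamma-1$ at $t_k$, and rescaling, gives
\begin{equation}\label{eq:osc}
|z_k(I_hu)-u^{[2\gamma-1]}(t_k)|+h|(AI_hu)_k|\le C\osc_hu^{(2\gamma-1)}.
\end{equation}
Therefore $\|x\|\le C\|z(x)\|$ and $\|z(x)\|+h\|Ax\|\le C\|x\|_*$.

\subsection{The free Lagrangian}

The matrix $J_0$ is the Jacobi step for the exact discretization of $\frac12|q^{(\gamma)}|^2$. We record some of its properties. Integration by parts shows the following.
\begin{itemize}
\item[(P)] On any interval, the $\gamma$-th derivative of the Hermite interpolant of $u$ is the $L^2$-orthogonal projection of $u^{(\gamma)}$ onto the polynomials of degree less than $\gamma$.
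\end{itemize}
For $0\le\alpha<\gamma$, let $\varphi_\alpha\in C^{\gamma-1}(\R)$ be supported in $[-1,1]$, be a polynomial of degree at most $2\gamma-1$ on each of $[-1,0]$ and $[0,1]$, and satisfy $\varphi_\alpha^{(\beta)}(0)=\delta_{\alpha\beta}$ for $\beta<\gamma$. For $\eta\in(\R^n)^\gamma$ put $\phi_\eta=\sum_\alpha\eta_\alpha\varphi_\alpha$. The matrix $\G=(\int\varphi_\alpha^{(\gamma)}\varphi_\beta^{(\gamma)})_{\alpha,\beta}$ is positive-definite and acts blockwise on $(\R^n)^\gamma$. On $[t_{k-1},t_{k+1}]$ we have
\begin{equation}\label{eq:bump}
\tilde x(t)=P_k(t)+\tau\,\phi_{(Ax)_k}\big((t-t_k)/h\big).
\end{equation}
Since $\tilde y=\sum_k\phi_{y_k}((\cdot-t_k)/h)$ and $P_k^{(2\gamma)}=0$, this gives
\begin{equation}\label{eq:form}
\int_0^T\tilde x^{(\gamma)}\cdot\tilde y^{(\gamma)}\,dt=h\sum_k\G(Ax)_k\cdot y_k,\qquad x,y\in V_h .
\end{equation}
In particular $A$ is invertible. The sign change $(\Pi x)_k=(-1)^kx_k$ satisfies
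\begin{equation}\label{eq:parity}
\Pi J_0\Pi=-J_0,\qquad |z_k(\Pi x)|=|z_k(x)|.
\end{equation}

On $[0,1]$ we have $\varphi_0(r)+\varphi_0(r-1)=1$ and $\varphi_0'(r)=-\frac{(2\gamma-1)!}{((\gamma-1)!)^2}r^{\gamma-1}(1-r)^{\gamma-1}$. Integrating by parts $\gamma-1$ times, we find $\G_{00}=2|\varphi_0^{(2\gamma-1)}|=1/c_\gamma$. We write
\[
\langle\eta\rangle=(\G\eta)_0\in\R^n,\qquad \iota y=(y,0,\dots,0)\quad(y\in\R^n),\qquad\text{so that}\quad\langle\iota y\rangle=y/c_\gamma .
\]

\subsection{General Lagrangians}

\begin{proposition}\label{prop:normal}
Let $\Omega'\subset\Omega$ be compact. There are $r_0>0$ and a smooth function $\Xi(t,h,z)\in\R^{\gamma n}$, defined for $(t,z)$ near $\Omega'$ and $|h|$ small, with
\begin{equation}\label{eq:Xi}
\langle\Xi(t,0,z)\rangle=\Gamma(t,z)
\end{equation}
and the following properties. Let $h$ be small, suppose that $(t_k,z_k(x))\in\Omega'$ for all $k$, and put $\Nn(x)_k=\Xi(t_k,h,z_k(x))$.
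\begin{enumerate}
\item The Jacobi step is $\bar x=J_0x+\tau\Nn(x)$.
\item If $h\|Ax\|\le r_0$, the Jacobi--Newton step is $\bar x=J_0x+\tau(\Nn(x)+R(x))$, where
\[
\|R(x)\|\le Ch\|Ax-\Nn(x)\|^2 .
\]
\item If $h\|Ax\|\le r_0$, then $x$ solves the DEL equations if and only if $Ax=\Nn(x)$. In that case the diagonal blocks of the Hessian of the discrete action are
\[
\mathcal D_k=h^{1-2\gamma}\big(\G\otimes\W(t_k,z_k(x))+\mathcal O(h)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $t=t_k$ and $z=z_k(x)$, and write the unknown in \eqref{eq:pDEL} as $(J_0x)_k+h^{2\gamma-1}\eta$. For $i<2\gamma$ and $0<|r|<1$, the $i$-th derivative of the corresponding interpolant at $t+hr$ is
\[
P_z^{(i)}(hr)+h^{2\gamma-1-i}\phi_\eta^{(i)}(r).
\]
This is smooth in $(h,z,\eta)$, including at $h=0$. Hence the sum $\Sigma(t,h,z,\eta)$ of the two adjacent discrete Lagrangians is smooth for small $h$ and $\eta$. Equation \eqref{eq:pDEL} reads $\partial_\eta\Sigma=0$.

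Fix a direction $\xi$ and let $\psi=\phi_\xi$. By Lemma~\ref{lem:g},
\[
\partial_\eta^2\Sigma[\xi,\xi]=h^{2\gamma-1}\int_{-1}^1\sum_{\alpha,\beta\le\gamma}h^{2\gamma-\alpha-\beta}
\frac{\partial^2L}{\partial q^{(\alpha)}\partial q^{(\beta)}}[\psi^{(\alpha)},\psi^{(\beta)}]\,dr
+h^{2\gamma}\partial_\eta^2(g_-+g_+)[\xi,\xi],
\]
where $g_\pm$ are the values of $g$ on the two intervals. At $\eta=0$ the interpolant is a single polynomial whose derivative of order $2\gamma$ vanishes. Integration by parts and \eqref{eq:EL} therefore give
\[
\partial_\eta\Sigma|_{\eta=0}[\xi]=-h^{2\gamma}\int_{-1}^1(\W\Gamma)\big(t+hr,P_z^{[2\gamma-1]}(hr)\big)\cdot\psi(r)\,dr
+h^{2\gamma}\partial_\eta(g_-+g_+)[\xi].
\]
It follows that $\Theta=h^{1-2\gamma}\partial_\eta\Sigma$ is smooth, that $\partial_\eta\Theta(t,0,z,0)=\G\otimes\W$, and that $\Theta(t,h,z,0)=h\Theta_1(t,h,z)$ with
\[
\Theta_1(t,0,z)\cdot\xi=-\W\Gamma\cdot\int_{-1}^1\psi\,dr
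+\frac{\partial g}{\partial z^{(2\gamma-1)}}(t,0,z)\cdot\Big(\psi^{(2\gamma-1)}|_{(-1,0)}+\psi^{(2\gamma-1)}|_{(0,1)}\Big).
\]
Take $\xi=\iota y$. Because $\varphi_0(r)+\varphi_0(r-1)=1$, the integral equals $y$ and the last bracket vanishes. So the component of index $0$ of $\Theta_1(t,0,z)$ is $-\W\Gamma$.

By the implicit function theorem and compactness, for small $r_0$ and $h$ the equation $\Theta=0$ has exactly one root with $|\eta|\le r_0$. This root is smooth and vanishes at $h=0$, so it has the form $h\Xi(t,h,z)$, with $(\G\otimes\W)\Xi(t,0,z)=-\Theta_1(t,0,z)$. The component of index $0$ of this identity gives \eqref{eq:Xi}. This also proves item 1.

The current value $x_k$ corresponds to $\eta^0=h(Ax)_k$. Newton's method commutes with affine changes of variables. If $r_0$ is small, one step therefore gives $\eta^1$ with $|\eta^1-h\Xi|\le C|\eta^0-h\Xi|^2$, and $R(x)_k=h^{-1}(\eta^1-h\Xi)$. This proves item 2. Item 3 follows from the uniqueness of the root and from $\mathcal D_k=h^{1-2\gamma}\partial_\eta\Theta(t,h,z,h\Xi)$.
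\end{proof}

Set $R=0$ for the Jacobi method. Then both iterations take the form
\begin{equation}\label{eq:euler}
x^{j+1}=E_0x^j+\omega\tau\big(\Nn(x^j)+R(x^j)\big),\qquad E_0=I-\omega\tau A .
\end{equation}
Below, $\Omega'$ is always a closed neighborhood of fixed small radius of the jets of the reference curves. For paths whose jets are close to those of a reference curve, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\|\Nn'(x)e\|\le C\|z(e)\|,\qquad\|\Nn(x+e)-\Nn(x)-\Nn'(x)e\|\le C\|z(e)\|^2 .
\end{equation}

\section{Convergence}

In this section, \emph{the method} means either the Jacobi method with $0<\omega\le1$, in which case we set $\chi=0$, or the Jacobi--Newton method with $0<\omega<1$, in which case we set $\chi=1$. We first derive smoothing estimates for $E_0$, and then treat \eqref{eq:euler} as one treats a semilinear parabolic equation \cite{Henry}. Put
\[
a=\frac1{2\gamma},\qquad b=\frac{3a}4,\qquad\sigma_j=(j+1)\tau,\qquad\text{so that}\quad\sigma_j^a=h(j+1)^a .
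\]

\subsection{The free iteration and its perturbations}

\begin{lemma}\label{lem:lift}
There is a linear map $\mathcal L_h\colon V_h\to X\cap W^{2\gamma,\infty}$ with $I_h\mathcal L_hx=x$ and $\|\mathcal L_hx\|_{W^{2\gamma,\infty}}\le C\|Ax\|$. Moreover, if $F\in C([0,T];\R^{\gamma n})$ and $v\in X$ solves $(-1)^\gamma v^{(2\gamma)}=\langle F\rangle$, then
\begin{equation}\label{eq:stationary}
\|x-I_hv\|_*\le\|\mathcal L_hx-v\|_X\le C\Big(\max_{0<k<N}|(Ax)_k-F(t_k)|+h\|F\|_\infty+\osc_hF\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f=0$ on $[0,t_1)$. For $0<k<N$, let $f$ be on $[t_k,t_{k+1})$ the polynomial of degree at most $2\gamma-1$ such that
\[
\int_{t_k}^{t_{k+1}}f\cdot p\,dt=h\,\G(Ax)_k\cdot(I_hp)_k
\]
for all such polynomials $p$. By scaling, $\|f\|_\infty\le C\|Ax\|$. Taking $p$ constant shows that the mean of $f$ on this interval is $\langle(Ax)_k\rangle$. Let $u=\mathcal L_hx\in X$ solve $(-1)^\gamma u^{(2\gamma)}=f$. By \eqref{eq:form}, $\int u^{(\gamma)}\cdot\tilde y^{(\gamma)}=\int f\cdot\tilde y=\int\tilde x^{(\gamma)}\cdot\tilde y^{(\gamma)}$ for all $y\in V_h$. Property (P) now gives $I_hu=x$.

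A function $w\in X\cap W^{2\gamma,\infty}$ is the sum of a $2\gamma$-fold primitive of $w^{(2\gamma)}$ and a polynomial determined by the boundary conditions. Hence $\|w\|_X\le C\sup_t|\int_0^tw^{(2\gamma)}|$. Applied to $u$, this gives the first bound. Applied to $u-v$, together with the means of $f$ just computed, it gives \eqref{eq:stationary}.
\end{proof}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:maxnorm}
In the operator norm induced by $\|\cdot\|$, for all $j\ge0$,
\[
\|E_0^j\|\le C,\qquad\|(I-J_0^2)E_0^j\|\le\frac C{j+1},\qquad\text{and, if }\omega<1,\quad\|AE_0^j\|\le\frac C{\sigma_j}.
\]
\end{lemma}

Our working norm is
\[
\tn{x}=\sup_{i\ge0}\Big(\|z(E_0^ix)\|+\chi\sigma_i^a\|AE_0^ix\|\Big).
\]
Directly from the definition,
\begin{equation}\label{eq:tn}
\|z(x)\|\le\tn x,\qquad\tn{E_0x}\le\tn x,\qquad\chi h\|AE_0^jx\|\le(j+1)^{-a}\tn x .
\end{equation}

\begin{proposition}\label{prop:smoothing}
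For all $x\in V_h$ and $j\ge0$, we have $\tn{E_0^jx}\le C\sigma_j^{a-1}\|x\|$ and $\tn x\le C\|x\|_*$.
\end{proposition}

\begin{proof}
For $u=\mathcal L_hx$, the error bound for Hermite interpolation gives $\|u\|_\infty\le\|\tilde x\|_\infty+C\tau\|Ax\|\le C\|x\|$. By the Landau--Kolmogorov inequality,
\[
\|z(x)\|\le C\|u\|_X\le C\|u\|_\infty^a\|u\|_{W^{2\gamma,\infty}}^{1-a}\le C\|x\|^a\|Ax\|^{1-a}.
\]
Write $x=x_++x_-$ with $x_\pm=\frac12(I\pm J_0)x$. By \eqref{eq:parity}, both $Ax_+$ and $A\Pi x_-$ have norm $\frac1{2\tau}\|(I-J_0^2)x\|$. Applying the last inequality to $x_+$ and $\Pi x_-$ yields
\[
\|z(x)\|\le C\|x\|^a\big(\tau^{-1}\|(I-J_0^2)x\|\big)^{1-a}.
\]
With Lemma~\ref{lem:maxnorm} this gives
\begin{equation}\label{eq:smooth}
\|z(E_0^ix)\|+\chi\sigma_i^a\|AE_0^ix\|\le C\sigma_i^{a-1}\|x\|\qquad(i\ge0),
\end{equation}
and the first claim follows.

For the second claim, let $x=I_hu$ with $\|u\|_X\le1$. Fix $i$ and put $\ell=\sigma_i^a\ge h$, so that $\sigma_i^{a-1}=\ell^{1-2\gamma}$. We must bound the left side of \eqref{eq:smooth} by a constant. If $\ell>T/2$, then \eqref{eq:smooth} does this. Otherwise we split $u=u_1+u_2$ in $X$ with
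\[
\|u_1^{(2\gamma)}\|_\infty\le C/\ell,\qquad\|u_2^{(\alpha)}\|_\infty\le C\ell^{2\gamma-1-\alpha}\quad(\alpha<2\gamma).
\]
To construct $u_1$, extend $u$ to $\R$ and convolve it with a smooth kernel of width $\ell$ and integral one whose moments of orders $1,\dots,2\gamma-1$ vanish. At each endpoint, subtract the Taylor polynomial of degree $\gamma-1$ of the result, multiplied by a cutoff of width $\ell$. The $\alpha$-th derivative of each correction is $\mathcal O(\ell^{2\gamma-1-\alpha})$.

Since $\|I_hu_2\|\le C\ell^{2\gamma-1}$, the contribution of $u_2$ is bounded by \eqref{eq:smooth}. For $y=I_hu_1$, \eqref{eq:osc} gives $\|z(y)\|\le C$ and $\|Ay\|\le C/\ell$. Hence $\ell\|AE_0^iy\|\le C$. Also $E_0^iy=y-\omega\tau\sum_{l<i}E_0^lAy$, so $\|z(E_0^iy)\|\le C+C\ell^{-1}\tau\sum_{l<i}\sigma_l^{a-1}\le C$.
\end{proof}

\begin{lemma}\label{lem:gronwall}
Fix $S,\Lambda>0$. There are $C,\varepsilon_0>0$ with the following properties. Let $j_1\tau\le S$, let $e^{j+1}=E_0e^j+\tau f^j$ for $j<j_1$, and let $\tn{e^0}\le\varepsilon$.
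\begin{enumerate}
\item If $\|f^j\|\le\Lambda\big(\tn{e^j}+\varepsilon+\varepsilon h^{-1}(j+1)^{-2b}\big)$ for $j<j_1$, then $\tn{e^j}\le C\varepsilon$ for $j\le j_1$.
\item If $\varepsilon\le\varepsilon_0$ and $\|f^j\|\le\Lambda\big(\tn{e^j}+\varepsilon+\chi h\|Ae^j\|^2\big)$ for $j<j_1$, then $\tn{e^j}\le C\varepsilon$ and $\chi h\|Ae^j\|\le C\varepsilon(j+1)^{-b}$ for $j\le j_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use $e^j=E_0^je^0+\tau\sum_{i<j}E_0^{j-1-i}f^i$. In case 1, Proposition~\ref{prop:smoothing} gives
\[
\tn{e^j}\le C\varepsilon+C\varepsilon\sum_{i<j}(j-i)^{a-1}(i+1)^{-2b}+C\tau\sum_{i<j}\sigma_{j-1-i}^{a-1}\tn{e^i}.
\]
The first sum is bounded because $a<2b<1$. Choose $\nu$, independent of $h$, so large that
\begin{equation}\label{eq:nu}
C\tau\sum_{l\ge1}(l\tau)^{a-1}e^{-\nu l\tau}\le C\int_0^\infty s^{a-1}e^{-\nu s}\,ds\le\tfrac12 .
\end{equation}
Multiplying by $e^{-\nu j\tau}$ and taking the maximum over $j\le j_1$ proves item 1.

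Item 2 follows from item 1 if $\chi=0$, so let $\chi=1$. Suppose that $h\|Ae^i\|\le M\varepsilon(i+1)^{-b}$ for all $i<j$, where $M^2\varepsilon\le1$. Then item 1 applies up to the index $j$, and $h\|f^i\|\le C\varepsilon(h+(i+1)^{-2b})$ for $i<j$, with constants independent of $M$. By \eqref{eq:tn} and Lemma~\ref{lem:maxnorm},
\[
h\|Ae^j\|\le\frac{\varepsilon}{(j+1)^{a}}+C\sum_{i<j}\frac{h\|f^i\|}{j-i}
\le\frac{\varepsilon}{(j+1)^{a}}+C\varepsilon\big(h+(j+1)^{-2b}\big)\log(j+2).
\]
Since $h\le C(j+1)^{-a}$ and $0<b<a$, this is at most $C_1\varepsilon(j+1)^{-b}$, with $C_1$ independent of $M$. The choices $M=C_1$ and $\varepsilon_0=M^{-2}$ close the induction.
\end{proof}

\subsection{Discrete solutions and the convergence factor}

\begin{proposition}\label{prop:existence}
Let $q_*$ be a nondegenerate admissible extremal. There is $r_1>0$ such that, for small $h$, the DEL equations have exactly one solution $x^*$ with $\|x^*-I_hq_*\|_*\le r_1$. It satisfies $Ax^*=\Nn(x^*)$ and $\|x^*-I_hq_*\|_*\le Ch$.
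\end{proposition}

\begin{proof}
Let $F(t)=\Xi(t,0,q_*^{[2\gamma-1]}(t))$ and define $w$ by $(Aw)_k=F(t_k)$. By \eqref{eq:Xi}, $\langle F\rangle=(-1)^\gamma q_*^{(2\gamma)}$. Thus \eqref{eq:stationary} gives $\|w-I_hq_*\|_*\le Ch$, and then \eqref{eq:osc} gives $\|Aw-\Nn(w)\|\le Ch$.

We claim that $\|y\|_*\le C\|(A-\Nn'(w))y\|$ for small $h$. If not, there are $y_h$, along a sequence $h\to0$, with $\|y_h\|_*=1$ and $\|(A-\Nn'(w))y_h\|\to0$. Then $\|Ay_h\|\le C$. By Lemma~\ref{lem:lift} and the Arzel\`a--Ascoli theorem, a subsequence of $\mathcal L_hy_h$ converges in $X$ to some $v$, and $\|v\|_X\ge1$. By \eqref{eq:osc}, $\max_k|(Ay_h)_k-F_1(t_k)|\to0$, where $F_1=\partial_z\Xi(t,0,q_*^{[2\gamma-1]})v^{[2\gamma-1]}$. Now \eqref{eq:stationary} shows that $(-1)^\gamma v^{(2\gamma)}=\langle F_1\rangle$. By \eqref{eq:Xi} this is \eqref{eq:jacobi}, which contradicts nondegeneracy.

We also have $\|(\Nn'(x)-\Nn'(w))y\|\le C\|x-w\|_*\|y\|_*$. Hence
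\[
x\mapsto x-(A-\Nn'(w))^{-1}(Ax-\Nn(x))
\]
has Lipschitz constant $\frac12$ on a $\|\cdot\|_*$-ball of fixed small radius about $w$, and it moves $w$ by $\mathcal O(h)$. It therefore has a unique fixed point in this ball, at distance $\mathcal O(h)$ from $w$. Item 3 of Proposition~\ref{prop:normal} completes the proof.
\end{proof}

Let $\mathrm H$ be the Hessian of the discrete action at $x^*$, and let $\mathcal D$ be its block diagonal part. Differentiating \eqref{eq:pDEL} and \eqref{eq:euler}, we see that both iterations have at $x^*$ the derivative
\[
E=I-\omega\mathcal D^{-1}\mathrm H=E_0+\omega\tau\Nn'(x^*).
\]
We denote its spectral radius by $\rho_h$.

\begin{proposition}\label{prop:rho}
Formula \eqref{eq:rho} holds for every $\omega\in(0,1]$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:normal}, $\mathcal D$ is positive-definite. Since $\mathrm H$ is block tridiagonal, $\Pi\mathrm H\Pi=2\mathcal D-\mathrm H$. So the spectrum of $\mathcal D^{-1}\mathrm H$ is real and symmetric about $1$, and
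\[
\rho_h=1-\omega\min_{x\ne0}\frac{\mathrm H(x,x)}{\mathcal D(x,x)}.
\]
We show that
\begin{equation}\label{eq:forms}
|\mathrm H(x,x)-\mathcal Q(\tilde x)|+|c_\gamma\tau\mathcal D(x,x)-\mathcal M(\tilde x)|\le Ch\|\tilde x\|_{H^\gamma}^2 .
\end{equation}
By \eqref{eq:bump} and Proposition~\ref{prop:existence}, on each mesh interval the derivatives of $\tilde x^*-q_*$ of order less than $2\gamma$ are $\mathcal O(h)$. Thus the integrals in Lemma~\ref{lem:g} contribute $\mathcal Q(\tilde x)+\mathcal O(h)\|\tilde x\|_{H^\gamma}^2$ to $\mathrm H(x,x)$. By the inverse inequality for polynomials, the terms containing $g$ contribute at most
\[
C\tau\sum_k|\tilde x^{[2\gamma-1]}(t_k^+)|^2\le C\tau h^{-1-2(\gamma-1)}\|\tilde x\|_{H^\gamma}^2=Ch\|\tilde x\|_{H^\gamma}^2 .
\]
Next, $|x_k-\iota\tilde x(t_k)|\le Ch\|\tilde x\|_{H^\gamma}$ by the Sobolev embedding. By Proposition~\ref{prop:normal} and $\G_{00}=1/c_\gamma$, the number $c_\gamma\tau\mathcal D(x,x)$ is therefore within $Ch\|\tilde x\|^2_{H^\gamma}$ of a Riemann sum for $\mathcal M(\tilde x)$. The error of that sum is at most $Ch\|\tilde x\|_{H^1}^2$. This proves \eqref{eq:forms}.

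The form $\mathcal Q_1=\mathcal Q-\lambda_1\mathcal M$ is nonnegative, and G\aa rding's inequality gives $\|v\|_{H^\gamma}^2\le C(\mathcal Q_1(v)+\mathcal M(v))$ on $H_0^\gamma$. So there is $C_2$ such that, whenever $|\lambda-\lambda_1|\le1$,
\[
\mathrm H(x,x)-\lambda c_\gamma\tau\mathcal D(x,x)\ge(1-C_2h)\mathcal Q_1(\tilde x)+(\lambda_1-\lambda-C_2h)\mathcal M(\tilde x).
\]
Hence the minimum above is at least $c_\gamma\tau(\lambda_1-C_2h)$. For the upper bound take $x=I_hv_1$, where $v_1$ attains $\lambda_1$. This function solves a regular linear differential equation and is smooth, so $\|\tilde x-v_1\|_{H^\gamma}\le Ch$. Then \eqref{eq:forms} bounds the minimum by $c_\gamma\tau(\lambda_1+Ch)$.
\end{proof}

\subsection{Convergence on a mesh-independent neighborhood}

Put $m=\lceil1/\tau\rceil$. If $\lambda_1>0$, then \eqref{eq:rho} gives $c\le\rho_h^m\le1-c$ for small $h$.

\begin{lemma}\label{lem:power}
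If $\lambda_1>0$ and $h$ is small, then $\tn{E^jx}\le C\rho_h^j\tn x$ for all $j\ge0$.
\end{lemma}

\begin{proof}
Let $y_j=\tn{E^jx}$. Item 1 of Lemma~\ref{lem:gronwall} gives $y_{j+i}\le Cy_j$ for $0\le i\le m$. Proposition~\ref{prop:smoothing} and \eqref{eq:taylor} give
\[
y_j\le C\sigma_j^{a-1}\|x\|+C\tau\sum_{i<j}\sigma_{j-1-i}^{a-1}y_i .
\]
Multiply by $\tau e^{-\nu j\tau}$, with $\nu$ as in \eqref{eq:nu}, and sum over $j\le m$. This yields $\tau\sum_{j\le m}y_j\le C\|x\|$. Thus $y_j\le C\|x\|$ for some $j\le m$, and so $\tn{E^mx}\le C\|x\|$ for every $x$.

Let $\|x\|_2^2=h\sum_k|x_k|^2$. The matrix $E$ is self-adjoint for the form $\tau\mathcal D$, which is uniformly equivalent to $\|\cdot\|_2^2$. Hence $\|E^jx\|_2\le C\rho_h^j\|x\|_2\le C\rho_h^j\tn x$.

Finally, $|x_{k+1}-x_{k-1}|\le Ch\|z(x)\|$. Comparing a node with the nodes of the same parity within distance $\ell$, we obtain
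\[
\|x\|\le C\ell\|z(x)\|+C\ell^{-1/2}\|x\|_2,\qquad4h\le\ell\le T/2 .
\]
Together these estimates give $y_{j+m}\le C\|E^jx\|\le C\ell y_j+C\ell^{-1/2}\rho_h^j\tn x$. Fix $\ell$, independently of $h$, with $C\ell\le\frac12\rho_h^m$. Then $\rho_h^{-j-m}y_{j+m}\le\frac12\rho_h^{-j}y_j+C\tn x$, and the lemma follows by induction.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\W$ be positive-definite on $\Omega$, and let $L_d$ be smooth and consistent to order $2\gamma-1$. Let $q_*$ be a nondegenerate admissible extremal and $x^*$ the corresponding discrete solution.
\begin{enumerate}
\item Suppose $\lambda_1>0$. Consider the Jacobi method with $0<\omega\le1$ or the Jacobi--Newton method with $0<\omega<1$. There are $h_0,\varepsilon_1,C>0$ such that, if $h\le h_0$ and $\tn{x^0-x^*}\le\varepsilon_1$, all the iterates are defined and
\[
\tn{x^j-x^*}\le C\rho_h^j\,\tn{x^0-x^*},\qquad\rho_h=1-\omega c_\gamma\lambda_1h^{2\gamma}+\mathcal O(h^{2\gamma+1}).
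\]
In particular, there is $\delta>0$, independent of $h$, such that every initial guess $x^0=I_hu_0$ with $\|u_0-q_*\|_X\le\delta$ satisfies
\[
\|z(x^j-x^*)\|\le C\rho_h^j\big(\|u_0-q_*\|_X+h\big),\qquad j\ge0.
\]
\item Suppose $\lambda_1<0$. For both methods, every $\omega\in(0,1]$ and all small $h$, the fixed point $x^*$ is unstable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\lambda_1>0$, $e^j=x^j-x^*$ and $\varepsilon=\tn{e^0}$. Since $\|Ax^*\|\le C$, \eqref{eq:tn} shows that Proposition~\ref{prop:normal} applies to $x^j$ as long as $\tn{e^j}$ is below a fixed constant. In that case $\|Ax^j-\Nn(x^j)\|\le\|Ae^j\|+C\|z(e^j)\|$, and \eqref{eq:euler} and \eqref{eq:taylor} give
\[
e^{j+1}=Ee^j+\tau p^j,\qquad\|p^j\|\le C\big(\|z(e^j)\|^2+\chi h\|Ae^j\|^2\big).
\]
Let $\varepsilon$ be small, and apply item 2 of Lemma~\ref{lem:gronwall} successively with $j_1=1,\dots,m$. We find that the first $m$ iterates are defined, that $\tn{e^j}\le C\varepsilon$ for $j\le m$, and that
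\[
\|p^j\|\le C\varepsilon^2\big(1+h^{-1}(j+1)^{-2b}\big).
\]
The difference $d^j=e^j-E^je^0$ satisfies $d^0=0$ and $d^{j+1}=E_0d^j+\tau(\omega\Nn'(x^*)d^j+p^j)$. Item 1 of the same lemma, with $\varepsilon^2$ in place of $\varepsilon$, gives
\begin{equation}\label{eq:timeone}
\tn{e^m-E^me^0}\le C\tn{e^0}^2 .
\end{equation}

By Lemma~\ref{lem:power}, the norm $|x|'=\sup_{i\ge0}\rho_h^{-i}\tn{E^ix}$ is uniformly equivalent to $\tn x$, and $|Ex|'\le\rho_h|x|'$. Put $\vartheta=\rho_h^m$ and $\beta_l=|e^{lm}|'$. Restarting the iteration at the index $lm$, we obtain from \eqref{eq:timeone} that $\beta_{l+1}\le\vartheta\beta_l+C\beta_l^2$ as long as $\beta_l$ is small. For small $\varepsilon_1$, induction first gives $\beta_l\le(\frac{1+\vartheta}2)^l\beta_0$. It then follows that
\[
\beta_l\le\vartheta^l\beta_0\prod_{i<l}(1+C\beta_i/\vartheta)\le C\vartheta^l\beta_0 .
\]
The bound $\tn{e^{lm+i}}\le C\tn{e^{lm}}$ for $i\le m$ covers the remaining indices. The last claim of item 1 follows from Propositions~\ref{prop:smoothing} and~\ref{prop:existence}.

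If $\lambda_1<0$, then $\rho_h>1$ for small $h$ by Proposition~\ref{prop:rho}. A fixed point of a smooth map is unstable when the derivative there has spectral radius greater than one \cite[Section 5.1]{Henry}.
\end{proof}

\begin{remark}
The factor $\rho_h$ cannot be replaced by a smaller one, even with a constant depending on $h$: letting $x^0\to x^*$ would give the same bound for the powers of $E$. The first values of $c_\gamma$ are $\frac12$, $\frac1{24}$ and $\frac1{1440}$.
\end{remark}

\subsection{Convergence from distant initial guesses}

By a \textbf{solution of the flow} we mean a continuous map $u\colon[0,S_*)\to X$, with $0<S_*\le\infty$, whose values are admissible and which satisfies \eqref{eq:flow} in the sense of distributions. Put $s_j=\omega c_\gamma\tau j$.

\begin{theorem}\label{thm:global}
Let $L$ and $L_d$ be as in Theorem~\ref{thm:local}. Consider the Jacobi method with $0<\omega\le1$ or the Jacobi--Newton method with $0<\omega<1$, and let $u$ be a solution of the flow.
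\begin{enumerate}
\item For every $S<S_*$ there are $C,\varepsilon_2>0$ with the following property. If $0<\varepsilon\le\varepsilon_2$, $h\le h_0(\varepsilon)$ and $\|x^0-I_hu(0)\|_*\le\varepsilon$, then the iterates with $s_j\le S$ are defined and
\[
\tn{x^j-I_hu(s_j)}\le C\varepsilon .
\]
In particular, for $x^0=I_hu(0)$,
\[
\lim_{h\to0}\ \max_{s_j\le S}\ \max_{0<k<N}\big|z_k(x^j)-u^{[2\gamma-1]}(s_j,t_k)\big|=0 .
\]
\item Suppose that $\inf_s\|u(s)-q_*\|_X=0$ for an admissible extremal $q_*$ with $\lambda_1>0$. There are $h_0,\delta,C>0$ such that, if $h\le h_0$ and $\|x^0-I_hu(0)\|_*\le\delta$, all the iterates are defined and
\[
\|z(x^j-x^*)\|\le C\rho_h^j,\qquad j\ge0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F(s,t)=\Xi(t,0,u^{[2\gamma-1]}(s,t))$. This function is continuous, and by \eqref{eq:Xi} the flow reads $\partial_su+(-1)^\gamma\partial_t^{2\gamma}u=\langle F\rangle$. Average $u(s+r)$ and $F(s+r,\cdot)$ against a smooth probability density concentrated at small $r>0$. This gives $v\in C^\infty([0,S];X)$ and $F_\varepsilon\in C^\infty([0,S];C[0,T])$ with
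\[
\partial_sv+(-1)^\gamma\partial_t^{2\gamma}v=\langle F_\varepsilon\rangle,\qquad\sup_{s\le S}\big(\|v-u\|_X+\|F_\varepsilon-F\|_\infty\big)\le\varepsilon .
\]
Set $\Phi=F_\varepsilon-c_\gamma\iota\partial_sv$, so that $\langle\Phi\rangle=(-1)^\gamma\partial_t^{2\gamma}v$. Define $w(s)\in V_h$ by $(Aw(s))_k=\Phi(s,t_k)$. In what follows, $o(1)$ refers to $h\to0$ with $\varepsilon$ fixed, uniformly in $s$ and $k$. Applying \eqref{eq:stationary} to $\Phi$ and to $\partial_s\Phi$, we get
\[
\|w-I_hv\|_*+\|\partial_sw-I_h\partial_sv\|_*=o(1).
\]
In particular $\partial_sw_k=\iota\partial_sv(s,t_k)+o(1)$. The paths $w^j=w(s_j)$ therefore satisfy
\[
w^{j+1}_k=w^j_k+\omega\tau\big(c_\gamma\iota\partial_sv(s_j,t_k)+o(1)\big)=(E_0w^j)_k+\omega\tau\big(F_\varepsilon(s_j,t_k)+o(1)\big).
\]
By \eqref{eq:osc}, $|z_k(w^j)-u^{[2\gamma-1]}(s_j,t_k)|\le C\varepsilon+o(1)$. Hence $|\Nn(w^j)_k-F_\varepsilon(s_j,t_k)|\le C\varepsilon+o(1)$. Also $\|Aw^j\|\le C_\varepsilon$, a constant that may depend on $\varepsilon$ but not on $h$.

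Let $e^j=x^j-w^j$. As long as $\tn{e^j}$ is below a fixed constant, Proposition~\ref{prop:normal} applies to $x^j$ and gives $\|R(x^j)\|\le C\chi h(\|Ae^j\|+C_\varepsilon+C)^2$. Subtracting the recursion for $w^j$ from \eqref{eq:euler}, we obtain, for $h\le h_0(\varepsilon)$,
\[
e^{j+1}=E_0e^j+\tau f^j,\qquad\|f^j\|\le C\big(\tn{e^j}+\varepsilon+\chi h\|Ae^j\|^2\big),\qquad\tn{e^0}\le C\varepsilon,
\]
with $C$ independent of $\varepsilon$. For small $\varepsilon$, item 2 of Lemma~\ref{lem:gronwall} and induction on $j$ show that the iterates are defined and that $\tn{e^j}\le C\varepsilon$ while $s_j\le S$. Since $\tn{w^j-I_hu(s_j)}\le C\varepsilon$ by Proposition~\ref{prop:smoothing}, item 1 follows.

For item 2, choose $S$ with $\|u(S)-q_*\|_X$ so small that $\tn{I_hu(S)-I_hq_*}\le\varepsilon_1/3$ for every $h$, where $\varepsilon_1$ comes from Theorem~\ref{thm:local}. Let $j_0$ be the last index with $s_{j_0}\le S$. Apply item 1 with $\varepsilon=\delta$, where $\delta\le\varepsilon_2$ and $C\delta\le\varepsilon_1/3$. By the continuity of $u$ and Proposition~\ref{prop:existence}, $\tn{x^{j_0}-x^*}\le\varepsilon_1$ for small $h$. Theorem~\ref{thm:local} now applies from the index $j_0$ on. Since $\rho_h^{j_0}\ge c$ and $\|z(x^j-x^*)\|\le C$ for $j\le j_0$, the estimate holds for all $j$.
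\end{proof}

\begin{remark}
The flow \eqref{eq:flow} involves only the Euler--Lagrange equations. In the situation of item 2, the extremal selected on fine meshes is therefore the same for all discrete Lagrangians satisfying Definition~\ref{def:consistent} and for all the methods covered by the theorem.
\end{remark}

\section{Examples}

\subsection{The harmonic oscillator}\label{sec:oscillator}

Let $L=\frac12(\dot q^2-q^2)$ and $L_d=\frac1{2h}(q_1-q_0)^2-\frac h4(q_0^2+q_1^2)$. Then $\W=1$ and $L_d$ has order $2$. Both undamped methods reduce to $\bar x_k=(x_{k-1}+x_{k+1})/(2-h^2)$. The path $x_k=\sin(\pi t_k/T)$ is an eigenvector, with eigenvalue
\[
\frac{2\cos(\pi h/T)}{2-h^2}=1-\frac{h^2}2\Big(\frac{\pi^2}{T^2}-1\Big)+\mathcal O(h^4).
\]
This agrees with \eqref{eq:rho}, since $\lambda_1=\pi^2/T^2-1$. For $T>\pi$ and small $h$, arbitrarily small multiples of this path diverge. So the hypotheses of \cite[Theorem 14]{FMS} do not suffice for local convergence.

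\subsection{The undamped Jacobi--Newton method}\label{sec:undamped}

Let $T=1$, $L=\frac12\dot q^2-\frac1{12}\dot q^4$ and $L_d=hL((q_1-q_0)/h)$. The set $\Omega=\{|\dot q|<1\}$ is the whole region where $\W>0$. Here $q_*=0$, $x^*=0$ and $\lambda_1=\pi^2$. For each small $h$ we have $\rho_h<1$, so the undamped Jacobi--Newton method converges locally.

\begin{proposition}
Let $x_k^0=3(-1)^kh^2$ for $0<k<N$, so that $\|x^0\|_*\le Ch$. After finitely many steps, the undamped Jacobi--Newton method produces a path with $|x_{k+1}-x_k|\ge h$ for some $k$.
\end{proposition}

\begin{proof}
Suppose that all slopes stay in $(-1,1)$. Write $x_k^j=(-1)^{j+k}y_k^j$, and assume inductively that $y^j\ge0$. Put $v_\pm=(y^j_k+y^j_{k\pm1})/h\in[0,1)$ and $v=\frac12(v_++v_-)\ge y_k^j/h$. The Newton step gives
\begin{align*}
y_k^{j+1}&=h\,\frac{L'(v_-)+L'(v_+)}{L''(v_-)+L''(v_+)}-y_k^j
=hv+\frac{4hv^3}{3(2-v_-^2-v_+^2)}-y_k^j\\
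&\ge\frac{y_{k-1}^j+y_{k+1}^j}2+\frac{2}{3h^2}(y_k^j)^3\ge0 .
\end{align*}
We now use Kaplan's eigenfunction argument \cite{Kaplan}. Let $Y_j$ be the mean of $y^j$ with weights proportional to $\sin\pi t_k$. By Jensen's inequality,
\[
Y_{j+1}\ge Y_j\Big(\cos\pi h+\frac{2Y_j^2}{3h^2}\Big).
\]
Since $Y_0=3h^2$ and $6-\pi^2/2>1$, induction gives $Y_j\ge3h^2(1+h^2)^j$. This contradicts $y_k^j<h$.
\end{proof}

Thus initial errors of size $\mathcal O(h)$ grow until the path leaves $\Omega$. The estimates of Theorems~\ref{thm:local} and~\ref{thm:global} fail for the Jacobi--Newton method with $\omega=1$, although they hold for every fixed $\omega<1$.

\subsection{Problems in which every smooth initial guess works}

In the next two examples $\Omega$ is the whole space. Item 2 of Theorem~\ref{thm:global} applies to every smooth curve satisfying the boundary conditions, with $h_0$ depending on that curve.

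First, let $L$ be the kinetic energy of a complete metric of nonpositive sectional curvature on $\R^n$. The geodesic joining two given points is unique, and its index form is positive-definite, so $\lambda_1>0$. Equation \eqref{eq:flow} is the harmonic map heat flow. Hamilton \cite{Hamilton} proved that, for a compact target of nonpositive curvature with convex boundary, the Dirichlet problem with smooth initial data has a global solution. This solution is continuous together with its spatial gradient, and it converges smoothly to a harmonic map along a sequence of times. It suffices to take a large geodesic ball as the target.

Second, let $L=\frac12|q^{(\gamma)}|^2+U(t,q)$, with $\gamma$ arbitrary and $U$ smooth and convex in $q$. The action is coercive and strictly convex, and its minimizer $q_*$ has $\lambda_1>0$. The flow is $\partial_su+\mathcal Au=-\nabla_qU(t,u)$, where $\mathcal A=(-1)^\gamma\partial_t^{2\gamma}$ has domain $H^{2\gamma}\cap H_0^\gamma$. Fix $\theta\in(1-\frac1{4\gamma},1)$, so that $D(\mathcal A^\theta)$ embeds compactly in $X$. A solution exists in $D(\mathcal A^\theta)$ for as long as it remains bounded there \cite[Section 3.3]{Henry}. The action decreases along it, so $u$ and $\nabla_qU(t,u)$ are uniformly bounded. Variation of constants then bounds $u$ in $D(\mathcal A^\theta)$ for all $s\ge0$. Convexity gives $\frac d{ds}\|u-q_*\|_{L^2}^2\le-c\|u-q_*\|_{L^2}^2$, and by compactness $u(s)\to q_*$ in $X$.

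\section{Conclusions and future work}

On fine meshes the parallel iteration is an explicit scheme for the parabolic equation \eqref{eq:flow}. This determines which nondegenerate extremals are stable, the exact rate of convergence, and a set of valid initial guesses that does not shrink with the mesh.

Some cases are not covered here: degenerate extremals, nonuniform meshes, and discretizations of order lower than $2\gamma-1$. The last group includes the two-stage Lobatto scheme used for $\gamma=2$ in the experiments of \cite{FMS}. An analysis of that scheme would have to start from a different model matrix in place of $J_0$.

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:maxnorm} by means of a resolvent estimate. For the latter we adapt Davies' method of exponential weights \cite{Davies} to Hermite splines. The matrix $J_0$ depends only on $N$, so we may rescale to $h=1$ and $T=N$. Then $A=I-J_0$. Vectors are now complex, and constants are independent of $N$. Define
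\[
\mathfrak d(x,y)=\sum_k\G x_k\cdot\overline{y_k},\qquad
\mathfrak a(x,y)=\int_0^N\tilde x^{(\gamma)}\cdot\overline{\tilde y^{(\gamma)}}\,dt=\mathfrak d(Ax,y).
\]
Thus $A$ is self-adjoint and positive for $\mathfrak d$. By \eqref{eq:parity}, the spectrum of $J_0$ lies in $(-1,1)$.

\begin{lemma}\label{lem:resolvent}
If $0<|\zeta|\le2$ and $|\arg\zeta|\le7\pi/8$, then $\|(\zeta+I-J_0)^{-1}\|\le C/|\zeta|$.
\end{lemma}

\begin{proof}
Let $\kappa=|\zeta|^{1/(2\gamma)}\le2$, $\mathfrak b=\mathfrak a+\zeta\mathfrak d$ and $\|y\|_\zeta^2=\mathfrak a(y,y)+|\zeta|\mathfrak d(y,y)$. The condition on $\arg\zeta$ gives $|\mathfrak b(y,y)|\ge c\|y\|_\zeta^2$. We have $\|\tilde y\|_{L^2}^2\le C\mathfrak d(y,y)$. Extend $\tilde y$ by zero to $\R$. Interpolation between $L^2$ and $H^\gamma$, followed by $\|f\|_\infty^2\le2\|f\|_{L^2}\|f'\|_{L^2}$, gives
\begin{equation}\label{eq:agmon}
\|\tilde y^{(i)}\|_{L^2}\le C\kappa^{i-\gamma}\|y\|_\zeta\quad(i\le\gamma),\qquad|y_k|\le C\kappa^{1/2-\gamma}\|y\|_\zeta .
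\end{equation}

Let $\theta=\pm\epsilon\kappa$, with $\epsilon>0$ small, and put $U_\theta y=I_1(e^{\theta t}\tilde y)$. By Leibniz' rule, $U_\theta$ acts separately at each node, $(U_\theta y)_k=e^{\theta k}(I+\mathcal O(\theta))y_k$, and $U_\theta^{-1}=U_{-\theta}$. By (P), on $[k,k+1]$ the function $e^{-\theta k}(\widetilde{U_\theta y})^{(\gamma)}-\tilde y^{(\gamma)}$ is an orthogonal projection of $((e^{\theta(t-k)}-1)\tilde y)^{(\gamma)}$. The $L^2(0,N)$ norm of this piecewise defined function is therefore at most
\[
C|\theta|\,\|\tilde y^{(\gamma)}\|_{L^2}+C\sum_{i<\gamma}|\theta|^{\gamma-i}\|\tilde y^{(i)}\|_{L^2}\le C\epsilon\|y\|_\zeta .
\]
In $\mathfrak b(U_{-\theta}y,U_\theta y)$ the factors $e^{\pm\theta k}$ cancel on each interval and at each node. Hence this number differs from $\mathfrak b(y,y)$ by at most $C\epsilon\|y\|_\zeta^2$. We fix $\epsilon$ so that $|\mathfrak b(U_{-\theta}y,U_\theta y)|\ge c\|y\|_\zeta^2$.

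Now let $(\zeta+A)x=f$, with $f$ supported at a single node $l$, and take $y=U_\theta x$. Then
\[
c\|y\|_\zeta^2\le|\mathfrak b(x,U_\theta y)|=|\mathfrak d(f,U_\theta y)|\le Ce^{\theta l}|f_l|\,|y_l| .
\]
Using \eqref{eq:agmon} twice, we get $|x_k|\le Ce^{-\theta k}|y_k|\le C\kappa^{1-2\gamma}e^{\theta(l-k)}|f_l|$. With the appropriate sign of $\theta$, this shows that the $(k,l)$ block of $(\zeta+A)^{-1}$ has norm at most $C\kappa^{1-2\gamma}e^{-\epsilon\kappa|k-l|}$. The sum over $l$ is at most $C\kappa^{-2\gamma}=C/|\zeta|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maxnorm}]
Let $\varrho=1/(2j+2)$. Let $\mathcal C$ be the boundary of the union of the rhombus with vertices $\pm1$, $\pm\mathrm i/2$ and the two discs $|\lambda\mp1|\le\varrho$. Put $d(\lambda)=\min(|\lambda-1|,|\lambda+1|)$. Then
\[
\|(\lambda-J_0)^{-1}\|\le C/d(\lambda),\qquad\lambda\in\mathcal C .
\]
For $\operatorname{Re}\lambda\ge0$ this is Lemma~\ref{lem:resolvent} with $\zeta=\lambda-1$, since $\arctan\frac12>\pi/8$. For $\operatorname{Re}\lambda<0$ it follows from \eqref{eq:parity}. For any polynomial $p$,
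\[
p(J_0)E_0^j=\frac1{2\pi\mathrm i}\oint_{\mathcal C}p(\lambda)(1-\omega+\omega\lambda)^j(\lambda-J_0)^{-1}\,d\lambda .
\]
The factor $|1-\omega+\omega\lambda|^j$ is at most $(1+\varrho)^j\le2$ on the circular arcs, and at most $e^{-cjd(\lambda)}$ on the straight sides.

For $p=1$ we obtain the bound $C+C\int_\varrho^2e^{-cjr}\,dr/r\le C$. For $p=1-\lambda^2$ we have $|p|\le Cd$, and we obtain $C\varrho+C\int_0^2e^{-cjr}\,dr\le C/(j+1)$. Finally, let $\omega<1$ and $p=1-\lambda$. The right half of $\mathcal C$ is estimated as in the previous case. On the left half, $|1-\omega+\omega\lambda|\le1-c$ for all large $j$, so that half contributes at most $C(1-c)^j\log(j+2)$. The finitely many remaining $j$ are covered by $\|J_0\|\le C$. Hence $\|(I-J_0)E_0^j\|\le C/(j+1)$, which is the third estimate in the original scaling.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABPR} E.~L. Allgower, K.~B\"ohmer, F.~A. Potra and W.~C. Rheinboldt, A mesh-independence principle for operator equations and their discretizations, \emph{SIAM J. Numer. Anal.} 23 (1986), 160--169.

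\bibitem{Davies} E.~B. Davies, Uniformly elliptic operators with measurable coefficients, \emph{J. Funct. Anal.} 132 (1995), 141--169.

\bibitem{FMS} S.~J. Ferraro, D.~Mart\'in de Diego and R.~T. Sato Mart\'in de Almagro, A parallel iterative method for variational integration, arXiv:2206.08968 (2022); \emph{J. Comput. Dyn.} 12 (2025), 528--553.

\bibitem{Garabedian} P.~R. Garabedian, Estimation of the relaxation factor for small mesh size, \emph{Math. Tables Aids Comput.} 10 (1956), 183--185.

\bibitem{GLM} J.~Gaster, B.~Loustau and L.~Monsaingeon, Computing harmonic maps between Riemannian manifolds, arXiv:1910.08176 (2019).

\bibitem{Hamilton} R.~S. Hamilton, \emph{Harmonic Maps of Manifolds with Boundary}, Lecture Notes in Math. 471, Springer, 1975.

\bibitem{Henry} D.~Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{Kaplan} S.~Kaplan, On the growth of solutions of quasi-linear parabolic equations, \emph{Comm. Pure Appl. Math.} 16 (1963), 305--330.

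\bibitem{MW} J.~E. Marsden and M.~West, Discrete mechanics and variational integrators, \emph{Acta Numer.} 10 (2001), 357--514.

\bibitem{Noakes} L.~Noakes, A global algorithm for geodesics, \emph{J. Austral. Math. Soc. Ser. A} 65 (1998), 37--50.

\bibitem{Parter} S.~V. Parter, On estimating the ``rates of convergence'' of iterative methods for elliptic difference equations, \emph{Trans. Amer. Math. Soc.} 114 (1965), 320--354.

\bibitem{PS} S.~V. Parter and M.~Steuerwalt, Block iterative methods for elliptic finite element equations, \emph{SIAM J. Numer. Anal.} 22 (1985), 146--179.

\bibitem{PC} G.~W. Patrick and C.~Cuell, Error analysis of variational integrators of unconstrained Lagrangian systems, \emph{Numer. Math.} 113 (2009), 243--264.

\bibitem{Sato} R.~T. Sato Mart\'in de Almagro (joint work with S.~J. Ferraro and D.~Mart\'in de Diego), Parallel iterative methods for variational integration and related problems, talk abstract, Foundations of Computational Mathematics, Paris, 2023.

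\bibitem{SV} M.~Sutti and T.~Vanzan, Nonlinear Schwarz methods to compute geodesics on manifolds, arXiv:2409.01023 (2024).

\end{thebibliography}

\end{document}
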